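\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\one}{\mathbf{1}}
\newcommand{\HH}{\mathscr{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}

\title{An optimal size-independent criterion for asynchronous super-stochastic products with applications to bipartite tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Products of super-stochastic matrices are studied in the asynchronous setting, where each row is updated at least once in any $h$ consecutive steps. The convergence condition of Shi, Zheng, Shao and Cheng lets the row sums exceed one only by an amount exponentially small in $h$ and in the depth of the network. We replace it by an explicit algebraic criterion. For a fixed pattern of weights the criterion is sufficient, and it is also necessary if convergence is required for any number of copies of the pattern.

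We then consider asynchronous bipartite tracking of multi-agent systems (MASs) over a fixed, structurally balanced digraph rooted at the leader. For second-order MASs with $h\ge2$ and a small step-size, the velocity gain needed for tracking is determined within a factor of $8$ on every such digraph. For general linear MASs, the assumption that the input matrix has full row rank is removed. Every such digraph and every $h$ admit a linear protocol, of order at most that of the agents, if and only if $\rho(A)\le1$ and $(A^m,B)$ is stabilizable for all $m\ge1$. Static gains then suffice on undirected networks, but not on all directed ones.
\end{abstract}

\section{Introduction}\label{sec:1}

In many multi-agent systems (MASs), some agents cooperate while others compete. If the resulting signed network is structurally balanced, local interactions can drive the two camps to opposite states \cite{Altafini}. When a leader is present, one camp should follow its state and the other camp the negative of that state. This is the bipartite tracking problem.

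Shi, Zheng, Shao and Cheng \cite{SZSC} studied this problem in the asynchronous setting, where each follower acts only at its own communication instants, at most $h$ steps apart. Their error systems are dominated by super-stochastic matrices, whose row sums may exceed one. Their central result \cite[Theorem 2.8]{SZSC} shows that a suitably connected product of $q$ such matrices is a contraction if
\begin{equation}\label{eq:old}
g^{q}-(g-c)\varphi^{q-1}<1 .
\end{equation}
Here $g$ bounds all row sums, $c<1$ bounds the deficient row sums, and $\varphi$ bounds the positive entries from below. In the asynchronous setting $q=Ph$, where $P$ is the largest distance from the leader to a follower. Thus $g-1$ must be exponentially small in $Ph$. The same kind of restriction appears in their results for second-order MASs \cite[Theorem 5.5]{SZSC} and general linear MASs \cite[Theorem 6.2]{SZSC}. The latter also requires the input matrix to have full row rank, which excludes even double integrators.

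Sharper estimates for matrix products are known in related situations. Angeli and Bliman bounded the consensus rate along spanning trees \cite{AB09}, and obtained a tight rate when a tree structure is present at every instant \cite{AB08}. Ofir and Morse \cite{OM} recently showed the limits of seminorm methods for such bounds. The stability radius of a single nonnegative matrix is known \cite{HS}, and unperturbed asynchronous iterations are classically treated with weighted maximum norms \cite{CM,BT}. Our first theorem combines the last two points of view.

For general linear agents, matrix product methods were used in \cite{QGY,SXSZ,SZSC21}. Over jointly connected networks, there are results for neutrally stable agents on undirected graphs \cite{SH}, for distributed observers \cite{LH}, and recently for exponentially unstable agents in continuous time \cite{CLH}. For a single plant, intermittent actuation was studied in \cite{CS,JKH}. To our knowledge, it has not been determined which linear agents admit asynchronous tracking on all directed networks.

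The contributions of this paper are as follows. In II) and III), the network is fixed, structurally balanced and rooted at the leader.
\begin{enumerate}
\item[I)] Theorem \ref{thm:main} replaces \eqref{eq:old}, for asynchronous products, by a criterion that uses all the weights and allows row-dependent excesses. Like \eqref{eq:old}, it is unchanged when the network is replaced by several copies of itself. Among conditions with this property it is necessary and sufficient. It yields the exact threshold in terms of $g,c,\varphi,P,h$. For perturbed consensus iterations, it yields an admissible excess of order $1/h$.

\item[II)] Let $\mu$ be the smallest real eigenvalue of the grounded Laplacian, $d_M$ the largest weighted degree and $\tau$ the step-size. Theorem \ref{thm:second} shows that the second-order protocol of \cite{SZSC} achieves tracking if its gain satisfies $\sqrt{2h/\mu}<\beta\le1/(\tau d_M)$. If $h\ge2$, $\beta\le\frac18\sqrt{2h/\mu}$ and $\tau$ is small, then some schedule defeats it.

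\item[III)] Theorem \ref{thm:linear} characterizes the pairs $(A,B)$ for which every network and every $h$ admit a linear protocol of order at most that of the agents. The condition is that $\rho(A)\le1$ and all pairs $(A^m,B)$ are stabilizable. The protocol uses the same measurement as in \cite{SZSC}. It can be taken static on undirected networks, and on all networks under a rank condition satisfied by integrator chains of any length. Theorem \ref{thm:nogo} shows that it cannot always be taken static.
\end{enumerate}

Section \ref{sec:2} gives the notation and the results on matrix products. Sections \ref{sec:3} and \ref{sec:4} treat second-order and general linear MASs, and Section \ref{sec:5} concludes the paper.

\section{Preliminaries}\label{sec:2}

\subsection{Matrix notations}

For a real matrix $F$, we write $\Lambda_i[F]$ for its $i$th row sum, $|F|$ for its entrywise absolute value and $\rho(F)$ for its spectral radius. Inequalities between vectors or matrices are entrywise, $\one$ is the all-ones vector, $\|\cdot\|$ is the Euclidean norm, and $0^0=1$. Products are ordered as $\prod_{s=k}^{l}F(s)=F(l)\cdots F(k)$. A nonnegative matrix is sub-stochastic if no row sum exceeds $1$. A super-stochastic matrix \cite{SZSC} is nonnegative and may have row sums on either side of $1$.

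A family of sequences $F(\cdot)$ is \emph{uniformly exponentially stable} (UES) if there are $C$ and $\sigma\in(0,1)$ such that $\|\prod_{s=k}^{k+N-1}F(s)\|_\infty\le C\sigma^N$ for all $k,N$ and all members of the family.

\subsection{Asynchronous setting}

Fix $h\in\mathbb Z_+$. A \emph{schedule} is a sequence $\Theta(k)=\diag\{\theta_i(k)\}$ with $\theta_i(k)\in\{0,1\}$. The index $i$ is \emph{active} at time $k$ if $\theta_i(k)=1$, and \emph{idle} otherwise. A schedule is \emph{admissible} if each index is active at least once in any $h$ consecutive instants.

In \cite{SZSC} all indices are also active at $k=0$. Our positive results do not need this, and the counterexamples in Sections \ref{sec:3} and \ref{sec:4} satisfy it.

\subsection{Some results about super-stochastic products}

Fix a nonnegative matrix $Q\in\mathbb R^{n\times n}$ and nonnegative vectors $\delta,\eta,\xi\in\mathbb R^n$ with $\delta+\xi\ge\one$. An active row consists of a row of $Q$ and an extra mass of at most $\eta_i$. An idle row consists of the diagonal entry $\delta_i$ and an extra mass of at most $\xi_i$. The extra mass may be placed anywhere.

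\begin{definition}
For $r\in\mathbb Z_+$, let $\mathcal F_r$ be the set of sequences of $rn\times rn$ matrices
\[
F(k)=\Theta(k)(I_r\otimes Q)+(I-\Theta(k))(I_r\otimes\diag\{\delta_i\})+E(k)
\]
with the following properties. The rows are indexed by $(a,i)$, where $0\le a<r$ and $1\le i\le n$, and $\Theta$ is an admissible schedule on these indices. Moreover, $\Lambda_{(a,i)}[|E(k)|]$ is at most $\eta_i$ if $(a,i)$ is active at time $k$, and at most $\xi_i$ if it is idle.
\end{definition}

Thus $\mathcal F_1$ describes one network, and $\mathcal F_r$ describes $r$ copies of it that may interact through $E(k)$. Denote
\[
\hat Q=\diag\{\delta_i^{h-1}\}\,Q,\qquad
\hat\eta_i=\delta_i^{h-1}\eta_i+\xi_i\sum_{s=0}^{h-2}\delta_i^{s}.
\]

\begin{theorem}\label{thm:main}
The following statements are equivalent.
\begin{enumerate}
\item[1)] $\rho(\hat Q)<1$ and $\|(I-\hat Q)^{-1}\hat\eta\|_\infty<1$.
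\item[2)] The family $\bigcup_{r\ge1}\mathcal F_r$ is UES.
\item[3)] $\prod_{s=0}^{k}F(s)\to0$ for every $h$-periodic sequence in $\mathcal F_h$ with $E(k)\ge0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that $\rho(\hat Q)<1$. For $\eps\ge0$, let $\hat\eta^\eps$ be the vector $\hat\eta$ computed with $\eta_i+\eps$ and $\xi_i+\eps$ in place of $\eta_i$ and $\xi_i$. Put $y=(I-\hat Q)^{-1}\hat\eta^\eps\ge0$ and
\begin{equation}\label{eq:y}
y_{i,0}=(Qy)_i+\eta_i+\eps,\qquad
y_{i,s+1}=\delta_iy_{i,s}+\xi_i+\eps\quad(0\le s\le h-2).
\end{equation}
Solving this recursion gives $y_{i,h-1}=(\hat Qy+\hat\eta^\eps)_i=y_i$.

\emph{The proof of 1) $\Rightarrow$ 2).} Choose $\eps>0$ so small that $\|y\|_\infty<1$. Since $\delta_i+\xi_i\ge1$, we have $\delta_ix+\xi_i\ge\min\{x,1\}$ for all $x\ge0$. If some $y_{i,s}$ were at least $1$, then so would be $y_{i,h-1}=y_i$. Hence all $y_{i,s}$ are less than $1$, and
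\[
\eps\le y_{i,0}\le y_{i,1}\le\dots\le y_{i,h-1}=y_i<1 .
\]

Take a sequence in $\mathcal F_r$. Define the vector $Y(k)$ by $Y_{(a,i)}(k)=y_{i,s}$, where $s$ is the number of consecutive instants immediately before $k$ at which $(a,i)$ is idle. Admissibility gives $s\le h-1$.

If $(a,i)$ is active at time $k$, then the corresponding entry of $|F(k)|Y(k)$ is at most $(Qy)_i+\eta_i=y_{i,0}-\eps$. If it is idle, then $s\le h-2$ and the entry is at most $\delta_iy_{i,s}+\xi_i=y_{i,s+1}-\eps$. Therefore
\[
|F(k)|Y(k)\le Y(k+1)-\eps\one\le(1-\eps)Y(k+1).
\]
Since $\eps\one\le Y(k)\le\one$, it follows that $\|\prod_{s=k}^{k+N-1}F(s)\|_\infty\le\eps^{-1}(1-\eps)^N$.

The implication 2) $\Rightarrow$ 3) is immediate.

\emph{The proof of 3) $\Rightarrow$ 1).} First take $E(k)=0$ and let all rows be active exactly at the multiples of $h$. The product over one period is $I_h\otimes\hat Q$, so $\rho(\hat Q)<1$.

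Now use \eqref{eq:y} with $\eps=0$, and suppose that $y_j\ge1$ for some $j$. Let the rows of copy $a$ be active exactly when $k\equiv a\pmod h$. In each row of $E(k)$, place the whole allowance $\eta_i$ or $\xi_i$ in column $(k\bmod h,\,j)$. Put $Y_{(a,i)}(k)=y_{i,s}$ with $s=(k-1-a)\bmod h$.

At time $k$, the active copy has $s=h-1$ and so carries the vector $y$. In particular, the entry of $Y(k)$ read by $E(k)$ is $y_j\ge1$. By \eqref{eq:y}, we get $F(k)Y(k)\ge Y(k+1)$. Since all factors are nonnegative,
\[
\prod_{s=0}^{k}F(s)\,Y(0)\ge Y(k+1).
\]
The right-hand side always has an entry at least $1$, which contradicts 3).
\end{proof}

We next express the criterion through the parameters of \eqref{eq:old}, with a separate bound $d$ for the diagonal entries.

\begin{corollary}\label{cor:tree}
Let $0<d\le c<1\le g$ and $0<\varphi\le g-d$. Consider the sequences of nonnegative matrices, of any order, with row sums at most $g$ and diagonal entries at least $d$, that satisfy the following for some admissible schedule. The rows form a fixed forest with at most $P$ levels, each active root row has sum at most $c$, and each other active row has an entry at least $\varphi$ in the column of its parent. The products of all these sequences tend to zero if and only if
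\begin{equation}\label{eq:tree}
\frac{(g-1)\varphi}{1-d}\sum_{l=1}^{P}\left(\frac{1-d^{h}}{\varphi d^{h-1}}\right)^{l}<g-c .
\end{equation}
\end{corollary}

\begin{proof}
For a given forest, let $Q$ have $d$ on the diagonal and $\varphi$ in the parent positions. Take $\delta_i=d$ and $\xi_i=g-d$. Take $\eta_i=c-d$ for roots and $\eta_i=g-d-\varphi$ for the other rows. The sequences in question are then the members of $\mathcal F_1$ with $E(k)\ge0$. A union of $h$ copies of the forest again has at most $P$ levels. So it remains to decide when 1) of Theorem \ref{thm:main} holds for all such forests.

We have $\rho(\hat Q)=d^h<1$. The equation $y=\hat Qy+\hat\eta$ gives $y_i=1-D_l$ on level $l$, where
\[
D_0=\frac{g-c}{\varphi},\qquad D_l=\frac{\varphi d^{h-1}}{1-d^h}\,D_{l-1}-\frac{g-1}{1-d}.
\]
The numbers $D_1,\dots,D_P$ are all positive exactly when \eqref{eq:tree} holds.
\end{proof}

\begin{remark}
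For $d=\varphi$, the left-hand side of \eqref{eq:tree} is at most
\[
(g-1)Ph\,\varphi^{1-Ph}\le(g^{Ph}-1)\varphi^{1-Ph}.
\]
So \eqref{eq:old} with $q=Ph$ implies \eqref{eq:tree}. For $h=1$ and $g-c=\varphi$, Corollary \ref{cor:tree} is a rescaled form of the leader case of \cite[Theorem 3]{AB08}. For $h=1$, statement 1) of Theorem \ref{thm:main} is a stability radius formula of the type found in \cite{HS}.
\end{remark}

By Corollary \ref{cor:tree}, an exponentially small bound on $g-1$ cannot in general be avoided when only $g,c,\varphi,P,h$ are known. In tracking problems, however, an idle agent keeps the full weight on its own state. This is the case $\delta=\one$. With $\rho(Q)<1$ and $\eta=\xi=(g-1)\one$, the criterion becomes
\begin{equation}\label{eq:lazy}
h\,(g-1)\,\|(I-Q)^{-1}\|_\infty<1 .
\end{equation}

\begin{example}
Let $Q$ be the $P\times P$ matrix with $\frac12$ on the diagonal and the subdiagonal, so that $\|(I-Q)^{-1}\|_\infty=2P$. Then \eqref{eq:lazy} reads $g-1<1/(2Ph)$. Inequality \eqref{eq:old} with $\varphi=g-c=\frac12$ requires $g-1<2^{-Ph}/(Ph)$. For $P=4$ and $h=3$, the two bounds are $1/24$ and about $2\times10^{-5}$.
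\end{example}

\subsection{Signed digraph}

The network consists of a leader $v_0$ and followers $v_1,\dots,v_n$. The edge from $v_j$ to $v_i$ has signed weight $a_{ij}$, and $a_{ii}=0$. As in \cite{SZSC}, the following conditions are imposed.
\begin{enumerate}
\item[\textbf{C1}.] There are signs $\kappa_i\in\{\pm1\}$, with $\kappa_0=1$, such that $\kappa_i\kappa_ja_{ij}\ge0$ for all $i,j$.
\item[\textbf{C2}.] Every follower is reachable from the leader by a directed path.
\end{enumerate}
Define $\HH\in\mathbb R^{n\times n}$ by $[\HH]_{ii}=\sum_{j=0}^n|a_{ij}|$ and $[\HH]_{ij}=-|a_{ij}|$ for $i\ne j$. Let $d_M=\max_i[\HH]_{ii}$. We call the network \emph{undirected} if $\HH$ is symmetric. For any quantity $x$ held by the agents, denote
\[
\zeta_i[x]=\sum_{j=0}^n|a_{ij}|\big(\sgn(a_{ij})x_j-x_i\big).
\]
Under \textbf{C1}, the errors $e_i=\kappa_ix_i-x_0$ satisfy $\kappa_i\zeta_i[x]=-\sum_j[\HH]_{ij}e_j$. Hence the error systems below depend on the network only through $\HH$.

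Under \textbf{C2}, $\HH$ is a nonsingular $M$-matrix. Let $\mu\in(0,d_M]$ be its smallest real eigenvalue. For $0<\psi\le1/d_M$, the matrices
\[
Q_\psi=I-\psi\HH,\qquad Q_\psi(k)=I-\psi\Theta(k)\HH
\]
are sub-stochastic, and $\rho(Q_\psi)=1-\psi\mu$. For $0<\mu'<\mu$, the vector $w=(\HH-\mu'I)^{-1}\one$ is positive, and every admissible schedule satisfies
\begin{equation}\label{eq:w}
Q_\psi w\le(1-\psi\mu')w,\qquad
\prod_{s=k}^{k+N-1}Q_\psi(s)\,w\le(1-\psi\mu')^{\lfloor N/h\rfloor}w .
\end{equation}
The second inequality is the classical estimate of \cite{CM,BT}. Indeed, the iterates of $w$ remain below $w$, and the $i$th entry remains below $(1-\psi\mu')w_i$ once $i$ has been active.

\section{Bipartite tracking of asynchronous second-order MASs}\label{sec:3}

The leader satisfies $x_0(k+1)=x_0(k)+\tau\vartheta_0$ with constant velocity $\vartheta_0$. The followers use the protocol of \cite[Section 5]{SZSC}, namely
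\begin{equation}\label{eq:second}
\begin{aligned}
x_i(k+1)&=x_i(k)+\tau\vartheta_i(k),\\
\vartheta_i(k+1)&=\vartheta_i(k)+\tau\theta_i(k)\big(\zeta_i[x(k)]+\beta\zeta_i[\vartheta(k)]\big).
\end{aligned}
\end{equation}

\begin{definition}
System \eqref{eq:second} achieves bipartite tracking if $\kappa_ix_i(k)-x_0(k)\to0$ and $\kappa_i\vartheta_i(k)\to\vartheta_0$ for all $i$ and all initial states.
\end{definition}

The spatial coordinates decouple, so we take the positions to be scalar. The position and velocity errors obey
\begin{equation}\label{eq:err2}
e_x(k+1)=e_x(k)+\tau e_\vartheta(k),\qquad
e_\vartheta(k+1)=e_\vartheta(k)-\tau\Theta(k)\HH\big(e_x(k)+\beta e_\vartheta(k)\big).
\end{equation}

\begin{theorem}\label{thm:second}
Suppose that \textbf{C1} and \textbf{C2} hold.
\begin{enumerate}
\item[1)] If $\sqrt{2h/\mu}<\beta\le1/(\tau d_M)$, then bipartite tracking is achieved exponentially fast for every admissible schedule.
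\item[2)] If $h\ge2$ and $0<\beta\le\frac18\sqrt{2h/\mu}$, then for every sufficiently small $\tau$ there is a periodic admissible schedule under which \eqref{eq:err2} has an unbounded solution.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{The proof of 1).} Put $\psi=\tau\beta$, $a=\tau/\beta$ and $s=e_x+\beta e_\vartheta$. Then $a\le1/(\beta^2d_M)\le1/(\beta^2\mu)<1$, and
\[
e_x(k+1)=(1-a)e_x(k)+as(k),\qquad
s(k+1)=Q_\psi(k)s(k)+a\big(s(k)-e_x(k)\big).
\]
Choose $\mu'<\mu$ with $\beta^2\mu'>2h$, and let $W=\diag\{w_i\}$ with $w$ as in \eqref{eq:w}. The matrix $\tilde Q=W^{-1}Q_\psi W$ satisfies $\|\tilde Q\|_\infty\le1-\psi\mu'$. In the variables $(W^{-1}e_x,W^{-1}s)$, the system belongs to $\mathcal F_1$ with
\[
Q=\begin{pmatrix}(1-a)I&aI\\0&\tilde Q\end{pmatrix},\qquad
\delta=\one,\qquad \eta=\xi=\begin{pmatrix}0\\2a\one\end{pmatrix},
\]
where the first $n$ rows are always active. Here $\hat Q=Q$, $\rho(Q)<1$ and $\hat\eta=h\eta$. Both halves of $(I-Q)^{-1}\hat\eta$ equal $2ah(I-\tilde Q)^{-1}\one$, whose entries are at most
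\[
\frac{2ah}{\psi\mu'}=\frac{2h}{\beta^2\mu'}<1 .
\]
The claim follows from Theorem \ref{thm:main}.

\emph{The proof of 2).} Let all followers share one schedule, and take $e_x$ and $e_\vartheta$ to be the multiples $x$ and $v$ of a real eigenvector of $\HH$ for $\mu$. Consider a block of $h$ instants of which the first $j$ are active, where $j\in\{1,2\}$. It acts on $(x,v)$ by
\[
I+j\tau G_j+O(\tau^2),\qquad G_j=\begin{pmatrix}0&h/j\\-\mu&-\beta\mu\end{pmatrix}.
\]
Put $\omega_j=(h\mu/j-\beta^2\mu^2/4)^{1/2}$ and $t_j=\pi/(2\omega_j)$. Let one period consist of $\lfloor t_2/(2\tau)\rfloor$ blocks with $j=2$, followed by $\lfloor t_1/\tau\rfloor$ blocks with $j=1$. This schedule is admissible. As $\tau\to0$, its transition matrix over one period tends to $M=e^{t_1G_1}e^{t_2G_2}$. It therefore suffices to prove $\rho(M)>1$.

Along the flow of $G_j$, the function $y=e^{\beta\mu t/2}v$ satisfies $\ddot y+\omega_j^2y=0$. The formula $\dot v=-\mu(x+\beta v)$ does not involve $j$, so $y$ and $\dot y$ are continuous at the switch. Starting from $(y,\dot y)=(0,1)$, the first phase ends at $(1/\omega_2,0)$ and the second at $(0,-\omega_1/\omega_2)$. Hence $M$ has the eigenvalue
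\[
-\frac{\omega_1}{\omega_2}\exp\left(-\frac{\pi}{4}\Big(\frac{\beta\mu}{\omega_1}+\frac{\beta\mu}{\omega_2}\Big)\right).
\]
We have $\omega_1/\omega_2\ge\sqrt2$. Since $\beta^2\mu\le h/32$, we also have $\beta\mu/\omega_1\le2/\sqrt{127}$ and $\beta\mu/\omega_2\le2/\sqrt{63}$. The modulus of the eigenvalue is thus at least $\sqrt2\,e^{-0.34}>1$.
\end{proof}

\begin{remark}
Part 1) covers all gains allowed by conditions (5.7) and (5.17) of \cite{SZSC}. Let $b_m$ be the smallest nonzero $|a_{i0}|$, and let $\varphi<1$ be as defined there. Those conditions give
\[
\tau\beta b_m\varphi^{Ph-1}>(1+2\tau/\beta)^{Ph}-1\ge2Ph\tau/\beta .
\]
Following shortest paths from the leader gives $(1-\tau\beta\mu)^P\le\|Q_{\tau\beta}^P\|_\infty\le1-\tau\beta b_m\varphi^{P-1}$, so that $\mu\ge b_m\varphi^{P-1}/P$. Hence they force $\beta^2\mu>2h\varphi^{-P(h-1)}$. Theorem \ref{thm:second} removes the exponential factor. On a path with unit weights, for example, $\sqrt{2h}<\beta\le1/\tau$ suffices whatever the length of the path.
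\end{remark}

\section{Bipartite tracking of asynchronous general linear MASs}\label{sec:4}

The agents now have states in $\mathbb R^p$ and satisfy
\[
x_0(k+1)=Ax_0(k),\qquad x_i(k+1)=Ax_i(k)+Bu_i(k).
\]
Write $\zeta_i(k)=\zeta_i[x(k)]$. The static protocol of \cite{SZSC} is
\begin{equation}\label{eq:static}
u_i(k)=\theta_i(k)K\zeta_i(k).
\end{equation}
We also allow a local state $z_i$ of dimension at most $p$:
\begin{equation}\label{eq:dynamic}
\begin{cases}
u_i(k)=K\zeta_i(k)+K_1z_i(k),\quad z_i(k+1)=A_1z_i(k)+L\zeta_i(k),&\text{if }\theta_i(k)=1,\\
u_i(k)=0,\quad z_i(k+1)=A_0z_i(k),&\text{if }\theta_i(k)=0.
\end{cases}
\end{equation}
The matrices are constant and common to all followers. The states $z_i$ are not exchanged, and an idle follower neither measures nor acts.

\begin{definition}
A protocol \emph{solves the tracking problem} for a given network and a given $h$ if $\kappa_ix_i(k)-x_0(k)\to0$ and $z_i(k)\to0$ for all $i$, all initial states and all admissible schedules.
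\end{definition}

In the proofs we replace $u_i,z_i,\zeta_i$ by $\kappa_iu_i,\kappa_iz_i,\kappa_i\zeta_i$. The protocols keep their form, and we have $e_i(k+1)=Ae_i(k)+Bu_i(k)$ and $\zeta=-(\HH\otimes I)e$.

\subsection{The case with an input matrix of full row rank}

We first record the exact form of the bound on $\rho(A)$ in \cite[Theorem 6.2]{SZSC}. It can also be read off from \eqref{eq:w}.

\begin{theorem}\label{thm:full}
Suppose that \textbf{C1} and \textbf{C2} hold and that $B$ has full row rank. Let $K=\psi B^T(BB^T)^{-1}A$ with $0<\psi\le1/d_M$. Then \eqref{eq:static} solves the tracking problem if and only if $\rho(A)^h(1-\psi\mu)<1$. In that case the error system is UES.
\end{theorem}

\begin{proof}
The error system is $e(k+1)=(Q_\psi(k)\otimes A)e(k)$.

\emph{Sufficiency}: Choose $g\ge1$ with $g>\rho(A)$ and $g^h(1-\psi\mu)<1$. Apply Theorem \ref{thm:main} with $Q=gQ_\psi$, $\delta=g\one$ and $\eta=\xi=0$. It shows that the sequences $gQ_\psi(\cdot)$ are UES. Since the powers of $A/g$ are bounded, the claim follows.

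\emph{Necessity}: Let all followers be active exactly at the multiples of $h$. The transition matrix over one period is $Q_\psi\otimes A^h$, and its spectral radius must be less than $1$.
\end{proof}

\subsection{The case with an arbitrary input matrix}

Four lemmas are needed. The first is a standard small-gain estimate.

\begin{lemma}\label{lem:gain}
Suppose that all products of $N$ consecutive matrices $M_1(k)$ have norm at most $C\sigma^N$, and those of $M_2(k)$ have norm at most $C(1-b\eps)^N$. Here $C$, $\sigma\in(0,1)$ and $b>0$ do not depend on $\eps$. Then, for all sufficiently small $\eps>0$, the system
\[
\begin{pmatrix}X(k+1)\\ \chi(k+1)\end{pmatrix}
=\begin{pmatrix}M_1(k)+O(\eps)&O(\eps)\\O(\eps)&M_2(k)\end{pmatrix}
\begin{pmatrix}X(k)\\ \chi(k)\end{pmatrix}
\]
is UES over any family for which these constants and the $O(\eps)$ bounds are uniform.
\end{lemma}

\begin{proof}
Put $|X|_k=\sup_{N\ge0}\sigma^{-N}\|\prod_{s=k}^{k+N-1}M_1(s)X\|$. Then $\|X\|\le|X|_k\le C\|X\|$ and $|M_1(k)X|_{k+1}\le\sigma|X|_k$. Define $|\chi|_k$ in the same way from $M_2$ and $1-b\eps$. For some constant $\Gamma$, the evolution of the pair $(|X(k)|_k,|\chi(k)|_k)$ is dominated by the nonnegative matrix
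\[
\begin{pmatrix}\sigma+\Gamma\eps&\Gamma\eps\\ \Gamma\eps&1-b\eps\end{pmatrix}.
\]
Its spectral radius is less than $1$ when $(1-\sigma-\Gamma\eps)b\eps>\Gamma^2\eps^2$, which holds for small $\eps$.
\end{proof}

The second lemma removes the Jordan blocks and the stable modes of $A$. It uses the scaling of low-gain design, applied to intermittent actuation in \cite{CS}, together with coordinates of the kind introduced by Teel \cite{Teel}.

\begin{lemma}\label{lem:reduce}
Let $\rho(A)=1$. There are an orthogonal matrix $S$ and a matrix $\Pi$ of full row rank, with $\Pi A=S\Pi$, that have the following property. Suppose that, on a given network, a protocol makes the closed-loop error system of the agents $(S,\Pi B)$ UES over the admissible schedules. Then, for some matrix $C_0$, the same protocol with $\zeta_i$ replaced by $C_0\zeta_i$ does so for the agents $(A,B)$.
\end{lemma}

\begin{proof}
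By the real Jordan form, we may choose coordinates in which $A$ splits into a block of norm less than $1$ and blocks of the form
\[
e^1\mapsto Re^1,\qquad e^j\mapsto R(e^j+e^{j-1})\quad(2\le j\le m),
\]
where $R$ is $\pm1$ or a plane rotation. Let $\Pi e$ collect the components $e^1$ of all these blocks, and let $S$ be the direct sum of the matrices $R$.

For $\eps>0$, put $\bar e^{\,l}=\eps^{l-1}e^l$ and $s^j=\sum_{l=j}^m\binom{m-j}{l-j}\bar e^{\,l}$ in each block. The $\bar e^{\,l}$ are linear combinations of the $s^j$ with coefficients independent of $\eps$. By Pascal's rule, $A$ acts as
\[
s^1\mapsto Rs^1+\eps R\sum_{l=2}^m\binom{m-1}{l-1}\bar e^{\,l-1},\qquad
s^j\mapsto R\big((1-\eps)s^j+\eps s^{j-1}\big)\quad(j\ge2).
\]
Let $s$ collect all the $s^1$. Let $\chi$ collect all the $2^{-j}s^j$ with $j\ge2$, together with $\eps$ times the stable component. The map $T_\eps:e\mapsto(s,\chi)$ is invertible, and for small $\eps$,
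\[
T_\eps=\begin{pmatrix}\Pi+O(\eps)\\O(\eps)\end{pmatrix},\qquad
T_\eps AT_\eps^{-1}=\begin{pmatrix}S+O(\eps)&O(\eps)\\O(\eps)&Z_\eps\end{pmatrix},\qquad
\|Z_\eps\|\le1-\frac\eps2 .
\]

Let $C_0$ be the first block row of $T_\eps$, and apply $T_\eps$ to each $e_i$. The protocol then receives the signal $-(\HH\otimes I)s$. So $u$ is a linear function of $X=(s,z)$ with coefficients independent of $\eps$. The closed loop has the form in Lemma \ref{lem:gain}, where $M_1(k)$ is the closed-loop matrix for $(S,\Pi B)$ and $M_2=I_n\otimes Z_\eps$. It is therefore UES for small $\eps$.
\end{proof}

\begin{lemma}[Skolem--Mahler--Lech, see \cite{Lech}]\label{lem:sml}
If a real linear recurrence sequence with constant coefficients has infinitely many zeros, then it vanishes on an infinite arithmetic progression.
\end{lemma}

The next lemma uses the customary gain for neutrally stable agents, cf.\ \cite{SH}. The use of Lemma \ref{lem:sml} for irregular instants follows \cite{JKH}.

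\begin{lemma}\label{lem:sym}
Let $S$ be orthogonal, and let $(S^m,B_0)$ be controllable for all $m\ge1$. Let $\HH$ be symmetric and positive definite, and let $0<\gamma\le1/(\|\HH\|\|B_0\|^2)$. Then the system
\[
s(k+1)=\big(I-\gamma\,\Theta(k)\HH\otimes B_0B_0^T\big)(I\otimes S)s(k)
\]
is UES over the admissible schedules.
\end{lemma}

\begin{proof}
Put $V(k)=s(k)^T(\HH\otimes I)s(k)$ and $v(k)=(\Theta(k)\HH\otimes B_0^TS)s(k)$. Since $\Theta(k)^2=\Theta(k)$,
\[
V(k+1)=V(k)-2\gamma\|v(k)\|^2+\gamma^2v(k)^T(\HH\otimes B_0^TB_0)v(k)\le V(k)-\gamma\|v(k)\|^2 .
\]

Suppose that $V$ is constant along a solution. Then $v\equiv0$ and $s(k)=(I\otimes S^k)s(0)$. Let $f_i$ be the $i$th block of $(\HH\otimes S)s(0)$. The linear recurrence sequence $\|B_0^TS^kf_i\|^2$ vanishes whenever $i$ is active. By Lemma \ref{lem:sml}, there are $k_0$ and $m\ge1$ such that $B_0^TS^{jm}S^{k_0}f_i=0$ for all $j\ge0$. The pair $((S^m)^T,B_0)=(S^{-m},B_0)$ is controllable, so $f_i=0$. This holds for all $i$, and thus $s(0)=0$.

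The pairs consisting of an admissible schedule and an initial state with $V(0)=1$ form a compact set in the product topology. We have shown that it is covered by the increasing open sets $\{V(N)<1\}$. Hence $\max V(N)<1$ for some $N$. Shifts of admissible schedules are admissible, so this bound can be iterated.
\end{proof}

We can now state the main result of this section. Let $\pi_A(z)=\prod(z-\lambda)$, where $\lambda$ runs over the distinct eigenvalues of $A$ on the unit circle.

\begin{theorem}\label{thm:linear}
For any real pair $(A,B)$, the following statements are equivalent.
\begin{enumerate}
\item[1)] For every $h$ and every network satisfying \textbf{C1} and \textbf{C2}, some protocol \eqref{eq:dynamic} solves the tracking problem.
\item[2)] $\rho(A)\le1$, and $(A^m,B)$ is stabilizable for every $m\ge1$.
\end{enumerate}
Under 2), the protocol can be taken of the static form \eqref{eq:static} if the network is undirected or if
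\begin{equation}\label{eq:rank}
\rank\,[\,\pi_A(A),\ B\,]=p .
\end{equation}
\end{theorem}

\begin{proof}
\emph{Sufficiency}: If $\rho(A)<1$, take $u_i=0$. Otherwise, by Lemma \ref{lem:reduce}, it suffices to make the closed loop UES for the agents $(S,B_0)$, where $B_0=\Pi B$. We denote their errors by $s_i$.

Each pair $(S^m,B_0)$ is controllable. Indeed, if $f^*$ were a left eigenvector of $S^m$ with $f^*B_0=0$, then $f^*\Pi$ would be a left eigenvector of $A^m$, for an eigenvalue of modulus $1$, with $f^*\Pi B=0$.

\emph{Case I: the network is undirected.} Take $K=\gamma B_0^TS$ and apply Lemma \ref{lem:sym}.

\emph{Case II: \eqref{eq:rank} holds.} The matrix $S$ is diagonalizable and its eigenvalues are roots of $\pi_A$, so $\Pi\pi_A(A)=\pi_A(S)\Pi=0$. Multiplying the matrix in \eqref{eq:rank} by $\Pi$ shows that $B_0$ has full row rank. Now apply Theorem \ref{thm:full} to $(S,B_0)$.

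\emph{Case III: the general case.} Let $\gamma=1/\|B_0\|^2$, and use
\[
u_i(k)=-\gamma\theta_i(k)B_0^TSz_i(k),\qquad
z_i(k+1)=Sz_i(k)+B_0u_i(k)-\psi\theta_i(k)S\zeta_i(k).
\]
As in \cite{SS}, we consider the difference $r=s-z$. It gives
\begin{align*}
z(k+1)&=M_1(k)z(k)+\psi\big(\Theta(k)\HH\otimes S\big)\big(z(k)+r(k)\big),\\
r(k+1)&=\big(Q_\psi(k)\otimes S\big)r(k)-\psi\big(\Theta(k)\HH\otimes S\big)z(k),
\end{align*}
where $M_1(k)=(I-\gamma\Theta(k)\otimes B_0B_0^T)(I\otimes S)$. The sequences $M_1(\cdot)$ do not depend on $\psi$, and they are UES by Lemma \ref{lem:sym} with $\HH$ replaced by $I$.

Fix $\mu'\in(0,\mu)$ and let $\psi\le1/(2d_M)$. By \eqref{eq:w}, a product of $N$ consecutive matrices $Q_\psi(k)\otimes S$ has norm at most $C(1-\psi\mu'/h)^N$, with $C$ independent of $\psi$. Lemma \ref{lem:gain} with $\eps=\psi$ shows that the closed loop is UES for small $\psi$. We fix such a $\psi$ before applying Lemma \ref{lem:reduce}.

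\emph{Necessity}: Suppose that $f^*A^m=\lambda f^*$ and $f^*B=0$, with $f\ne0$ and $|\lambda|\ge1$. Let follower $i$ be active exactly at the multiples of $m$. Whatever the inputs are, $f^*e_i(jm+1)=\lambda^jf^*Ae_i(0)$. Since $f^*A\ne0$, tracking fails for $h=m$.

Next suppose that $A$ has an eigenvalue $\lambda$ with $|\lambda|>1$. Take $h=1$ and $2p+1$ followers that listen only to the leader, with weights $1,2,\dots,2p$ and $\nu_0\in(0,1)$. A follower with weight $\nu$ has the closed-loop matrix
\[
M(\nu)=\begin{pmatrix}A-\nu BK&BK_1\\-\nu L&A_1\end{pmatrix}.
\]
The polynomial $\Delta(\nu)=\det(\lambda I-M(\nu))$ has degree at most $2p$, and $\Delta(0)=0$. If the protocol solves the problem, then $\rho(M(\nu))<1$ at each of the chosen weights. At these weights, therefore,
\[
\min\{1,|\lambda|-1\}^{2p}\le|\Delta(\nu)|\le(|\lambda|+1)^{2p}.
\]
Lagrange interpolation at $0,1,\dots,2p$ gives $|\Delta(\nu_0)|\le C\nu_0$, where $C$ depends only on $p$ and $\lambda$. For small $\nu_0$ this is a contradiction, whatever the protocol.
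\end{proof}

\begin{remark}
Condition \eqref{eq:rank} holds when $B$ has full row rank. By the Hautus test, it also holds when $(A,B)$ is stabilizable and $1$ is the only eigenvalue of $A$ on the unit circle. Thus \eqref{eq:static} handles integrator chains of every length on every network satisfying \textbf{C1} and \textbf{C2}. In particular, second-order agents no longer need the separate treatment described in \cite[Remark 6.3]{SZSC}. The requirement $\rho(A)\le1$ arises because 1) concerns all networks. On a given network a strictly unstable $A$ may be allowed, as Theorem \ref{thm:full} shows.
\end{remark}

\subsection{A case in which no static gain exists}

Let $R_\phi$ denote the plane rotation through the angle $\phi$.

\begin{theorem}\label{thm:nogo}
Let $A=R_\omega$ with $\omega/\pi$ irrational, and let $B=(1,0)^T$. Then 2) of Theorem \ref{thm:linear} holds. Nevertheless, for some $h$ and some network satisfying \textbf{C1} and \textbf{C2}, no protocol \eqref{eq:static} solves the tracking problem.
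\end{theorem}

\begin{proof}
The vectors $B$ and $A^mB$ are independent for every $m\ne0$, which proves the first claim. Suppose that the second claim is false.

\emph{Step I: a limiting gain.} Enumerate the networks with positive rational weights that satisfy \textbf{C2}. Let $K_m$ solve the problem with $h=m$ for the union of the first $m$ networks, joined only at the leader. For each fixed network in the list and each fixed $h$, the gain $K_m$ then works for all large $m$.

In particular, for each integer $\nu\ge1$ we have $\rho(A-\nu BK_m)<1$ for large $m$. The trace and determinant of this matrix are $\tr A-\nu K_mB$ and $1-\nu K_mA^{-1}B$. Hence $\limsup_m\|K_m\|\le C/\nu$ with $C$ independent of $\nu$. Thus $\eps_m=\|K_m\|$ tends to zero, and it is nonzero because $\rho(A)=1$.

Along a subsequence, $A^{-1}BK_m/\eps_m$ converges to a matrix $X$ of rank one and norm one. Put $X(\phi)=R_{-\phi}XR_\phi$. The variables $y_i(k)=A^{-k}e_i(k)$ satisfy
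\[
y_i(k+1)=y_i(k)-\eps_m\theta_i(k)\big(X(k\omega)+o(1)\big)\sum_j[\HH]_{ij}y_j(k),
\]
where $o(1)$ refers to $m\to\infty$ and is uniform in $k$.

\emph{Step II: averaging.} For an arc $J$ of positive length, put $W(J)=\frac1{2\pi}\int_JX(\phi)\,d\phi$. Fix a network in the list. We claim that $\rho(M)\le1$ for every finite product $M$ of matrices of the form
\begin{equation}\label{eq:factor}
\exp\big(-t\,\diag\{W(J_1),\dots,W(J_n)\}(\HH\otimes I_2)\big),\qquad t>0 .
\end{equation}

To each factor assign a stage of $\lfloor t/\eps_m\rfloor$ instants, during which $i$ is active when $k\omega\bmod2\pi$ lies in $J_i$. Repeat the stages cyclically, and let all followers be active at $k=0$. An irrational rotation visits each arc with bounded gaps. So, for large $m$, this schedule is admissible for some $h$ independent of $m$.

By equidistribution, the average of $\theta_i(k)X(k\omega)$ over $N$ consecutive instants of a stage tends to $W(J_i)$ as $N\to\infty$, uniformly in the starting time. Cut each stage into pieces of length $N$, and let first $m\to\infty$ and then $N\to\infty$. This shows that the transition matrices of all the cycles tend to $M$ uniformly.

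Suppose that $\rho(M)>1$. Split a vector as $y=y'+y''$, where $y'$ lies in the generalized eigenspace of the eigenvalues of modulus $\rho(M)$ and $y''$ in that of the others. Choose norms with $|My'|\ge\lambda_1|y'|$ and $|My''|\le\lambda_2|y''|$, where $\lambda_1>\max\{1,\lambda_2\}$. Every matrix close enough to $M$ preserves the cone $|y''|\le|y'|$, and there it expands $|y'|$ by a fixed factor greater than $1$. So $K_m$ admits an unbounded solution for large $m$, a contradiction. This proves the claim.

Let $\mathcal P$ be the cyclic shift, $(\mathcal Py)_i=y_{i-1}$ with indices modulo $n$. The matrices $(1+\nu)I-\mathcal P$ with rational $\nu>0$ come from networks in the list. By continuity of the spectral radius, the claim also holds for $\HH=I-\mathcal P$. We use this matrix from now on.

\emph{Step III: $X$ is an orthogonal projection.} For the full circle, $W=aI+bR_{\pi/2}$, where $a=\frac12\tr X$ and $bR_{\pi/2}$ is the skew-symmetric part of $X$. By Step II, the numbers $(1-e^{2\pi\ii/n})(a\pm\ii b)$ have nonnegative real parts. This means that $|b|\le a\tan(\pi/n)$ for all $n\ge3$. Hence $b=0$ and $a\ge0$. So $X$ is symmetric, of rank one, of norm one and of nonnegative trace. Consequently, $X(\phi)$ runs through the orthogonal projections onto all lines through the origin.

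\emph{Step IV: an expanding product.} Take $n=3$. In \eqref{eq:factor}, let $J_i$ be an arc of length $\ell$ centered at $\phi$, let the other arcs have length $\ell^2$, and let $t=2\pi T/\ell$. As $\ell\to0$ and then $T\to\infty$, the factor tends to the linear \emph{move}
\[
y_i\mapsto y_i+X(\phi)(y_{i-1}-y_i),
\]
which leaves the other two points fixed. By continuity, every finite product of moves has spectral radius at most $1$.

By the choice of $\phi$, a move can carry $y_i$ to any point of the circle with diameter $[y_i,y_{i-1}]$. Identify the plane with $\mathbb C$. Moving followers $2,1,3,2$ in turn gives
\[
(-1,1,1)\to(-1,\ii,1)\to(-\ii,\ii,1)\to(-\ii,\ii,1+\ii)\to(-\ii,-\ii,1+\ii).
\]
The first and last configurations each consist of a single point and a double point. The round shifts the label of the single point cyclically, and multiplies the vector from the single point to the double point by $-(1+2\ii)/2$. The same round can be performed on any similar configuration. Its mirror image has the multiplier $-(1-2\ii)/2$.

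Six rounds, alternating between the two versions, restore the labels and multiply that vector by $(5/4)^3$. All moves fix the subspace $y_1=y_2=y_3$. On the quotient by this subspace, the product of the moves just used has the eigenvalue $(5/4)^3>1$. This contradiction completes the proof.
\end{proof}

\section{Conclusion}\label{sec:5}

A convergence criterion for asynchronous super-stochastic products has been established, and it has been shown to be exact among conditions that are unchanged by copying the network. It has been used to remove the exponential factor from the gain condition for second-order bipartite tracking. The general linear agents that admit a protocol \eqref{eq:dynamic} for all $h$ and all structurally balanced networks rooted at the leader have also been characterized.

Three questions remain open. For $h\ge2$ and a single copy of the network, Theorem \ref{thm:main} is in general only a sufficient condition. Theorem \ref{thm:second} leaves a factor of $8$ in the gain. Finally, we do not know whether \eqref{eq:rank} is necessary for static gains to exist on all directed networks.

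\end{document}
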